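\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Ill-Conditioning Costs Privacy: The Optimal Budget for High-Accuracy Distributed Optimization in Large Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ agents on a strongly connected directed graph who minimize the sum of their private costs on $\R^p$ while an eavesdropper reads every message. Each cost is a convex Lipschitz loss plus a common quadratic regularizer, and has condition number at most $\kappa$. We ask what budget $\epsilon$ of pure differential privacy is needed to reach a normalized root-mean-square error $\delta$. The algorithm may use any hidden states, any locally generated noise, real-valued messages and any number of iterations. With $\chi=\max\{1,\sqrt{\kappa/n}\}$, we prove that the optimal budget is $\Theta(p\chi\log(1/\delta))$ whenever $p\ge\max\{\chi^{300},\log n\}$ and $\delta\le1/(32n^2\chi^2)$. A trusted curator needs only $O(p\log(1/\delta))$ for every $\kappa$. The condition on $p$ does not involve $\delta$, so the result determines, up to a constant factor, the exponent at which the error on a fixed problem class decays with $\epsilon$. For fixed $n$, $p\ge\chi^{300}$ and all $\delta\le1/(32n)$, the optimal budget is $\Theta(p\sqrt\kappa\log(1+1/(\sqrt\kappa\delta)))$. In this range, an error proportional to $1/\epsilon$ is optimal down to $\delta\approx\kappa^{-1/2}$, and the optimal error decays exponentially afterwards. The lower bound rests on a new invariant: the eavesdropper's estimate of a hidden unitary matrix remains nearly nilpotent throughout a suitably refined conversation.
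\end{abstract}

\section{INTRODUCTION}

In distributed optimization, each agent holds a cost function, and the agents find the minimizer of the sum by exchanging messages. Gradient tracking methods such as Push-Pull \cite{pu} do this at a linear rate on directed graphs. Their messages, however, expose the costs to anyone who listens.

Differential privacy \cite{dwork} limits this exposure by a budget $\epsilon$. Huang, Mitra and Vaidya \cite{huang} perturbed the messages with Laplace noise, obtained a squared error of order $1/\epsilon^2$, and left a lower bound as an open problem. Nozari et al.\ \cite{nozari} showed that vanishing message noise cannot make an asymptotically stable algorithm private. Chen et al.\ \cite{chen} combined noise with the state decomposition of Wang \cite{wang}, in which each agent hides part of its state. Their algorithm, SD-Push-Pull, converges linearly to a neighborhood of the optimum on directed graphs. At a fixed noise level, their bound on its budget is proportional to the number of iterations.

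This raises a basic question. Is the growth of the budget with the number of iterations a defect that a better hidden state could remove, or must every algorithm pay for the iterations that the problem requires? Since ill-conditioned problems need more iterations, a precise version asks how the smallest budget for a given accuracy depends on the condition number $\kappa$.

The lower bounds in the literature do not answer it. For small budgets, the optimal error of locally private estimation is known \cite{djw}, also under full interaction \cite{dr}, and a related trade-off for stochastic optimization appears in \cite{salgia}. For large budgets, packing arguments \cite{ht} give an exponentially small lower bound on the error, and a curator can attain exponential decay \cite{gv}. None of these bounds increases with the smoothness constant. Lower bounds that grow as $\sqrt\kappa$ count oracle calls \cite{ws,dem} or rounds of a restricted class of methods \cite{as}. The bounds of \cite{tl,ak,ghadiri} count bits, and the dependence on $\kappa$ is left open in \cite{ak}. A private algorithm is limited in none of these resources.

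The main contributions are as follows. Here $\delta$ is the normalized error and $\chi=\max\{1,\sqrt{\kappa/n}\}$.
\begin{enumerate}
\item We give an algorithm for every strongly connected digraph whose budget is $O((p+\log n)(\chi\log(1+1/(\sqrt n\chi\delta))+\log n))$ (\textbf{Theorem 1}).
\item For $p\ge\chi^{300}$ and $\delta\le1/(32n)$, we prove that in every algorithm all agents except at most one need a budget $\Omega(p\chi\log(1+1/(n\chi\delta)))$ (\textbf{Theorem 2}). This is the main result. It holds for arbitrarily small $\delta$ in a fixed dimension.
\item Under these conditions, the two bounds match up to factors that depend only on $n$. They match up to absolute constants if also $p\ge\log n$ and $\delta\le1/(32n^2\chi^2)$ (\textbf{Corollary 1}). There, no state decomposition improves by more than a constant factor on spending $\Theta(p)$ for each message of an accelerated method.
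\end{enumerate}

The lower bound has two parts. First, we hide a linear system in two random unitary matrices and follow their conditional means as the messages are sent. These means form a nearly nilpotent matrix, whereas a solution of the system supplies an approximate eigenvector with eigenvalue close to one. The two properties are compatible only after much information has leaked. Second, we nest independent copies of this problem at successively smaller scales of a single pair of convex functions. Quadratic costs alone would not suffice as $\delta\to0$, because the agents can publish a preconditioner once and reuse it, as in \cite{ghadiri}.

Several tools come from earlier work. McGregor et al.\ \cite{mcgregor} related privacy to information cost. The martingale of conditional means, with extra messages that control its steps, is due to Girish et al.\ \cite{gstw}. Our extra messages also resemble the density-restoring partitions of \cite{gpw}. The nesting uses the cheat-sheet idea of Anshu et al.\ \cite{anshu} and the direct-sum argument of Barak et al.\ \cite{bbcr}.

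\textit{Notations:} $\|\cdot\|$ is the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. A contraction is a matrix with operator norm at most one. $A^*$ is the adjoint of $A$. Logarithms are natural unless marked, and $I(\cdot\,;\cdot)$ is mutual information. The constants $c,c_0,k_0$ and those hidden in $O,\Omega,\Theta$ are positive and absolute unless stated otherwise.

\section{PRELIMINARIES AND PROBLEM FORMULATION}

\subsection{Network Model}
There are $n\ge2$ agents on a strongly connected digraph. This covers the common-root assumption of \cite{chen}, under which the union of the push and pull graphs is strongly connected. Agent $i$ holds a cost $f_i$ and a private random seed, and the seeds are independent.

An \emph{algorithm} runs for a finite but arbitrary number of iterations. In each iteration, an agent may send its out-neighbors any measurable function of its cost, its seed and the messages it has received. Messages take values in standard Borel spaces, for example $\R^p$. The \emph{transcript} $\Pi$ is the list of all messages, and the output $\hat x$ is a function of $\Pi$. This model includes SD-Push-Pull, whose states $x_{i,k}$ can be recomputed from its messages.

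\subsection{Differential Privacy}
As in \cite{chen}, the eavesdropper sees $\Pi$, and adjacent instances differ in the whole cost of one agent.

\begin{definition}
Agent $i$ has budget $\epsilon_i$ if
$P\{\Pi\in\mathcal O\mid\mathcal S\}\le e^{\epsilon_i}P\{\Pi\in\mathcal O\mid\mathcal S'\}$
for every measurable set $\mathcal O$ and all admissible function sets $\mathcal S,\mathcal S'$ that differ only in $f_i$.
\end{definition}

\subsection{Problem Formulation}
The agents seek $x^\star=\arg\min_{x\in\R^p}\sum_if_i(x)$. The admissible costs are the following, where $C>0$ and $L\ge\mu>0$ are public.

\begin{assumption}
$f_i(x)=\ell_i(x)+\frac\mu2\|x\|^2$, where $\ell_i$ is convex, $\nabla\ell_i$ is $(L-\mu)$-Lipschitz, and $\|\nabla\ell_i\|\le C$.
\end{assumption}

Thus $f_i$ is $\mu$-strongly convex and $L$-smooth, and the gradients of two admissible costs differ by at most $2C$. These are the properties used in the proofs of \cite{chen}. Every minimizer satisfies $\|x^\star\|\le C/\mu$. We put
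$$\kappa=L/\mu,\qquad\chi=\max\{1,\sqrt{\kappa/n}\}.$$

\begin{definition}
An algorithm is $\delta$-accurate if $\E\|\hat x-x^\star\|^2\le(\delta C/\mu)^2$ for all admissible costs. The optimal budget $\epsilon^\star(\delta)$ is the infimum of $\max_i\epsilon_i$ over all $\delta$-accurate algorithms.
\end{definition}

We study the high-accuracy range $\delta\le1/(32n)$, in which the output must reflect the cost of every agent.

\section{A PRIVATE PROXIMAL TRACKING ALGORITHM}

In this section we rescale so that $C=\mu=1$. Algorithm 1 combines a randomized proximal method in the style of \cite{defazio,condat}, a zooming quantizer \cite{bl}, and one use of randomized response \cite{warner} per agent. Every message is relayed to all agents, so the variables $x$, $y_1,\dots,y_n$ and $s$ are public. We write $\bar y=\frac1n\sum_iy_i$.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Private proximal tracking\smallskip\hrule\smallskip

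\noindent\textbf{Step 1.} Initialization:
\begin{enumerate}
\item Set $x=0$ and $\gamma_r=2^{-r}$. Let $R$ be the first $r\ge0$ with $n\gamma_r^2\le\delta^2/4$ or $\gamma_r\le1/(n\chi)$. Phase $r<R$ has $16/\gamma_r$ steps. Phase $R$ is omitted if $n\gamma_R^2\le\delta^2/4$, and otherwise has $\lceil(5/\gamma_R)\log(8n\gamma_R^2/\delta^2)\rceil$ steps. Let $T$ be the total number of steps.
\item Agent 1 announces $T$ independent uniform speakers, conditioned on no agent speaking more than $K=\lceil6T/n+\log_2(2n)\rceil$ times.
\item A message is a pair $(j,\xi)$, with an integer $j\ge0$ and a point $\xi\in(4\sqrt p)^{-1}\mathbb Z^p$ of norm at most $2$. An agent's sequence of messages is \emph{allowed} if its integers sum to at most $B=\lceil cT\log(2n)\rceil$, for a sufficiently large constant $c$.
\item Each agent secretly becomes a \emph{decoy} with probability $\delta^2/(8n)$. A decoy ignores its cost and sends a uniformly random allowed sequence.
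\end{enumerate}
\textbf{Step 2.} Phase $r$ starts with $y_1=\dots=y_n=0$, $s=1$ and $\gamma=\gamma_r$. In a step with speaker $i$:
\begin{enumerate}
\item All agents compute $x'=(2x-\gamma\bar y)/(2+\gamma)$.
\item Agent $i$ computes $u=\arg\min_v\{\ell_i(v)+\|v-x'-\gamma y_i\|^2/(2\gamma)\}$ and $a_i=(x'-u)/\gamma$.
\item Agent $i$ finds the least $j\ge0$ with $2^{j-1}s\ge\|a_i\|$. It obtains $\xi$ by rounding each coordinate of $a_i/(2^{j-1}s)$, without bias, to a neighboring grid value. Unless it is a decoy, it sends $(j,\xi)$, or $(0,0)$ if the bound $B$ would be exceeded.
\item Using the message sent, all agents set $s\leftarrow2^{j-1}s$, then $y_i\leftarrow y_i+s\xi$ and $x\leftarrow x'-\frac\gamma2s\xi$.
\end{enumerate}
\textbf{Step 3.} After phase $r<R$, replace $x$ by the average of its values at the starts of the steps of that phase. After every phase, project $x$ onto the unit ball. Output the final $x$.
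\smallskip\hrule\medskip

Let $e=x-x^\star$ and $v_i=y_i-\nabla\ell_i(x^\star)$, and define
$$\Psi=\|e\|^2+\frac{\gamma^2}2\sum_i\|v_i\|^2+\frac{\gamma^2s^2}{64}.$$
A superscript $+$ denotes the value after one step.

\begin{lemma}\label{step}
Suppose that there are no decoys, the speakers are independent and uniform, and the bound $B$ is ignored. Then $\Psi^+=O(\Psi)$ always. Conditionally on the current state, $\E\Psi^+\le\Psi-\frac\gamma2\|e\|^2$. If $\gamma\le1/(n\chi)$, then $\E\Psi^+\le(1-\gamma/5)\Psi$.
\end{lemma}

\begin{proof}
Let $e'=x'-x^\star$ and $\bar v=\frac1n\sum_iv_i$. Since $x^\star=-\frac1n\sum_i\nabla\ell_i(x^\star)$, we have $e-e'=\frac\gamma2(e'+\bar v)$. Hence
$$\|e'\|^2=\|e\|^2-\gamma\|e'\|^2-\gamma\ip{e'}{\bar v}-\|e-e'\|^2 .$$
The vector $s^+\xi$ has mean $a_i$ and variance at most $(s^+)^2/64$. Given the speaker $i$, the remaining updates therefore change $\Psi$ in expectation by at most
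$$-\gamma\ip{e'}{a_i}+\gamma^2\ip{v_i}{a_i}+\tfrac34\gamma^2\|a_i\|^2+\tfrac{\gamma^2}{64}\big(2(s^+)^2-s^2\big).$$
We have $(s^+)^2\le s^2/4+4\|a_i\|^2$. Also $\nabla\ell_i(u)=y_i+a_i$, so cocoercivity gives $\ip{v_i+a_i}{e'-\gamma a_i}\ge\|v_i+a_i\|^2/\kappa$. Averaging over $i$ yields
\begin{align*}
\Psi-\E\Psi^+&\ge\gamma\|e'\|^2+\|e-e'\|^2+\frac1n\sum_i\Big(\frac\gamma\kappa\|v_i+a_i\|^2+\frac{\gamma^2}8\|a_i\|^2\Big)+\frac{\gamma^2s^2}{128}\\
&\ge\frac{\gamma}{1+\gamma}\|e\|^2+\frac{\gamma^2}{n(\kappa\gamma+8)}\sum_i\|v_i\|^2+\frac{\gamma^2s^2}{128}.
\end{align*}
This gives both expectation bounds, because $\gamma\le1$, and $n(\kappa\gamma+8)\le9n\chi\le9/\gamma$ when $\gamma\le1/(n\chi)$. Finally, the proximal map is nonexpansive, so $\gamma\|a_i\|\le2\|e'\|+\gamma\|v_i\|=O(\sqrt\Psi)$. With $\|\xi\|\le2$, this gives $\Psi^+=O(\Psi)$.
\end{proof}

\begin{theorem}\label{upper}
Under Assumption 1, for every $\delta\in(0,1)$, Algorithm 1 is $\delta$-accurate and each agent has budget
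$$O\Big((p+\log n)\Big[\chi\log\Big(1+\frac1{\sqrt n\,\chi\delta}\Big)+\log n\Big]\Big).$$
\end{theorem}

\begin{proof}
First work in the setting of Lemma \ref{step}. Suppose phase $r$ starts with $\E\|e\|^2\le n\gamma_r^2$, which holds for $r=0$. Then it starts with $\E\Psi\le2n\gamma_r^2$. For $r<R$, summing Lemma \ref{step} over the phase shows that the averaged point has mean squared error at most $n\gamma_r^2/4=n\gamma_{r+1}^2$. In phase $R$ the contraction bound applies. The output thus has mean squared error at most $\delta^2/4$.

Over the first $t$ steps of a phase, the integers $j$ sum to $t+\log_2s$. The phase starts with $\Psi\le4+n\gamma^2$, so $\Psi^+=O(\Psi)$ bounds $\log_2s$ above by $O(t+\log(n/\gamma))$. Each phase has at least $1/\gamma$ steps. Hence the bound $B$ is never exceeded when there are no decoys.

By the Chernoff bound, the conditioning event for the speakers has probability at least $1/2$, so conditioning at most doubles the mean squared error. A decoy exists with probability at most $\delta^2/8$, and the squared error is always at most $4$. The total is at most $\delta^2$.

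Given the speakers, let $N_i$ be the number of allowed sequences for agent $i$. The probability of a transcript is a product of one factor per agent. Only the factor of agent $i$ depends on $f_i$, and it lies in $[\delta^2/(8nN_i),1]$. So the budget is at most $\log(8nN_i/\delta^2)$. A volume bound leaves $e^{O(p)}$ choices for $\xi$, whence
$$\log N_i\le O(Kp)+\log\binom{B+K}K=O(K(p+\log n)).$$
Let $H=\chi\log(1+1/(\sqrt n\chi\delta))$. From $1/\gamma_R\le2\min\{2\sqrt n/\delta,n\chi\}$ and the phase lengths, $T=O(nH)$. Thus $K$ and $\log(1/\delta)$ are both $O(H+\log n)$.
\end{proof}

\section{LOWER BOUND ANALYSIS}

\subsection{Preliminary Analysis}
A \emph{protocol} is an algorithm for two parties with inputs $X$ and $Y$, who send finitely many messages in a fixed order. We use the standard rectangle property, which follows by induction on the messages and has two parts. Given both inputs and the history, the law of the next message depends only on the speaker's input and the history. If the inputs are independent, they remain independent given any history, and a message changes only the conditional law of the speaker's input.

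\begin{definition}
A protocol has \emph{leakage} at most $M$ if there is a probability measure $\bar P$ such that $P\{\Pi\in\cdot\mid X,Y\}\le e^M\bar P(\cdot)$ for all inputs.
\end{definition}

Leakage at most $M$ implies $I(\Pi;X,Y)\le M$ for every input distribution. Leakage bounds add when protocols are run one after another. An extra message with $m$ possible values adds at most $\log m$.

Throughout this section and the Appendix, $d$ is an integer and $k$ is a real number with
\begin{equation}\label{range}
k_0\le k\le d^{1/300},\qquad q=1-1/k,
\end{equation}
where $k_0$ is sufficiently large. In particular, $d$ is large. We identify $\mathbb C^{2d}$ with $\R^{4d}$. Party 1 holds a $d\times d$ unitary matrix $U$, and party 2 holds another, $V$. With $e_1$ the first basis vector of $\mathbb C^d$, define
$$W=\begin{bmatrix}0&V\\U&0\end{bmatrix},\qquad b=\begin{bmatrix}e_1\\0\end{bmatrix},\qquad w^\star=(I-qW)^{-1}b.$$
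Note that $\|w^\star\|\le k$. For $w=(x,y)$ and a right-hand side $r=(r_x,r_y)$, put
\begin{equation}\label{phi}
\begin{aligned}
\phi_1(w)&=\tfrac q2\|y-Ux\|^2-\re\ip{r_y}{y-qUx}+\tfrac1{8k^2}\|w\|^2,\\
\phi_2(w)&=\tfrac q2\|x-Vy\|^2-\re\ip{r_x}{x-qVy}+\tfrac1{8k^2}\|w\|^2.
\end{aligned}
\end{equation}
Their Hessians have eigenvalues in $[1/(4k^2),3]$. Since $W$ is unitary,
\begin{equation}\label{ls}
\phi_1(w)+\phi_2(w)+\tfrac1{4k^2}\|w\|^2=\tfrac12\|(I-qW)w-r\|^2-\tfrac12\|r\|^2 .
\end{equation}
At the minimizer $w=(I-qW)^{-1}r$ we have $\nabla\phi_1=(qx,-y)/k+w/(4k^2)$, and symmetrically for $\phi_2$. Hence, at that point,
\begin{equation}\label{grad}
\|\nabla\phi_i(w)\|\le2\|w\|/k,\qquad i=1,2.
\end{equation}

\subsection{Supporting Lemmas}

\begin{lemma}\label{reduce}
Suppose $4d\le p$ and $8nk^2\le\kappa-1$, and let a $\delta$-accurate algorithm have $\epsilon_1+\epsilon_2\le\epsilon$. For every $G>0$ there is a protocol with leakage at most $\epsilon$ and the following guarantee. Its inputs are convex functions $h_1,h_2$ on $\R^{4d}$ with $4$-Lipschitz gradients. If the minimizer $w^\circ$ of $h_1+h_2+\|\cdot\|^2/(4k^2)$ satisfies $\|\nabla h_i(w^\circ)\|\le G$ for both $i$, the output has root-mean-square distance at most $2nk^2G\delta$ from $w^\circ$.
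\end{lemma}

\begin{proof}
Party $i$ replaces $h_i$ by $\tilde h_i(w)=\inf_v\{h_i(v)+G\|w-v\|\}$, or by $0$ if $\|\nabla h_i\|>G$ everywhere. The infimal convolution restricts the convex conjugate of $h_i$ to the ball of radius $G$. So $\tilde h_i$ is convex and $G$-Lipschitz, its gradient is $4$-Lipschitz, and $\nabla\tilde h_i=\nabla h_i$ wherever $\|\nabla h_i\|\le G$. Under the stated condition, the minimizer is unchanged.

Let $\alpha=2n\mu k^2$ and $s=C/(\alpha G)$. Take $\ell_i(x)=\alpha s^2\tilde h_i(x/s)$ for $i=1,2$, as functions of the first $4d$ coordinates, and $\ell_i=0$ for $i>2$. These costs satisfy Assumption 1, and $x^\star=(sw^\circ,0)$. Party 2 simulates agent 2, and party 1 simulates the others. The error after rescaling is $\delta C/(\mu s)=2nk^2G\delta$. For $\bar P$, take the law of the transcript when all $\ell_i$ vanish.
\end{proof}

The next two lemmas are quoted from the literature.

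\begin{lemma}[Meckes and Meckes \cite{meckes}]\label{conc}
Let $U,V$ be independent Haar unitary matrices of size $d$. If a real function $F(U,V)$ is $1$-Lipschitz for the norm $(\|U\|_F^2+\|V\|_F^2)^{1/2}$, then $P\{F\ge\E F+t\}\le e^{-dt^2/12}$ for $t>0$.
\end{lemma}

\begin{lemma}[Taylor, Hendrickx and Glineur \cite{thg}]\label{interp}
Let values $v(z)$ and slopes $g(z)$ be given on a finite set of points. If
\begin{equation}\label{gap}
v(z')-v(z)-\ip{g(z)}{z'-z}-\tfrac18\|g(z')-g(z)\|^2
\end{equation}
is nonnegative for all pairs $z,z'$, then some convex function with a $4$-Lipschitz gradient has these values and gradients.
\end{lemma}

We also need to turn a bound on average information into a bound on leakage, with no dependence on the number of messages.

\begin{lemma}\label{trunc}
Suppose a protocol has $I(\Pi;X,Y)\le I_0$ under an input distribution $\pi$. Then there is a protocol with leakage $O(I_0+1)$ that can be coupled to it so that, under $\pi$, the transcripts agree with probability at least $0.96$.
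\end{lemma}

\begin{proof}
Let $\bar P_t$ be the law under $\pi$ of message $t$ given the history. Let $r_t$ be the likelihood ratio of the speaker's true message law to $\bar P_t$, with $r_t=\infty$ on the singular part. Fix one party, and let $A_t$ be the product of the ratios of its own messages up to time $t$. That party can compute $A_t$.

Under $\pi$, each $\log r_t$ has nonnegative mean given the inputs and the history, and $\sum_t\E\log r_t\le I_0$. Also $1/A_t$ is a supermartingale. Put $M=100(I_0+1)$. Let $\sigma$ be the first time that $A_t>e^M$, or the final time if there is none. Then $\E\log A_\sigma\le I_0$, and the negative part of $\log A_\sigma$ has mean at most $\E[1/A_\sigma]\le1$. So $P\{A_\sigma>e^M\}\le0.01$.

In the new protocol, the party silently \emph{quits} if the message it has just drawn would make $A_t>e^M$. Let $h_t$ be the probability of this event given its input and the history. The party also quits just before step $t$ if $\sum_{s<t}h_s>1$. From the step at which it quits, it draws its messages from the laws $\bar P_t$. Since $\E\sum_{t\le\sigma}h_t\le0.01$, Markov's inequality shows that each of the two rules has probability at most $0.01$. Hence neither party quits with probability at least $0.96$.

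Now fix any input and transcript, and consider the likelihood ratio of the party's new strategy to the laws $\bar P_t$. Never quitting contributes at most $e^M$. The first rule contributes at most $e^M\sum_th_t\le2e^M$, where the sum stops when the second rule applies. The second rule can apply at only one time and contributes at most $e^M$. The leakage is therefore at most $2M+\log16$.
\end{proof}

A contraction whose first powers have small traces is nearly nilpotent. The order of nilpotency is governed by its Frobenius norm, whatever its size. The proof uses Carleman's bound on the adjugate \cite{carleman}.

\begin{lemma}\label{nil}
Let $S$ be a contraction with $\Tr S=0$ and $\|S\|_F^2\le Q$. Let $J\ge6Q+2$ be an integer, and suppose $|\Tr S^j|\le\theta\le1$ for $1\le j\le J$. Then $\|S^J\|\le2^{-J/2}+J\theta$.
\end{lemma}

\begin{proof}
Let $A(z)=\det(I-zS)(I-zS)^{-1}$, which is a matrix polynomial. Its norm is the product of all singular values of $I-zS$ except the smallest. Using $t\le e^{(t^2-1)/2}$ and $\Tr S=0$, we get $\|A(z)\|\le e^{(1+|z|^2Q)/2}$. Cauchy's estimate on $|z|=2$ bounds the norm of the coefficient of $z^J$ by $2^{-J}e^{1/2+2Q}\le2^{-J/2}$.

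Write $\det(I-zS)=\sum_ja_jz^j$. Newton's identities $ja_j=-\sum_{m=1}^ja_{j-m}\Tr S^m$ give $|a_j|\le\theta$ for $1\le j\le J$. The coefficient of $z^J$ in $A(z)$ is $S^J+\sum_{j=1}^Ja_jS^{J-j}$, and the claim follows.
\end{proof}

\subsection{Main Results}

The following critical lemma shows that the linear system cannot be solved with small leakage, even with a small probability of success.

\begin{lemma}\label{core}
Assume \eqref{range}, and let $U,V$ be independent and Haar distributed. If a protocol has leakage at most $c_0dk\log d$, its output $\hat w$ satisfies $P\{\|\hat w-w^\star\|\le1/d\}<d^{-3}$.
\end{lemma}
\begin{proof}
See Appendix \ref{apA}.
\end{proof}

To repeat this problem at smaller scales, we need a version whose solution lies exactly on a public grid.

\begin{lemma}\label{stage}
Assume \eqref{range}. There are a set $\mathcal Z\subset d^{-13}\mathbb Z^{4d}$ of points of norm at most $k+1$ and a distribution $\pi$ of input pairs $(X,Y)$ with the following properties.
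\begin{enumerate}
\item[(a)] Every input of party $i$ determines values $v_i(z)=O(k^2)$ and slopes $g_i(z)$ of norm at most $5k$ on $\mathcal Z$. For these data, \eqref{gap} is at least $d^{-27}$ whenever $z\ne z'$.
\item[(b)] Under $\pi$, the inputs determine a point $z^\star\in\mathcal Z$ with $g_1(z^\star)+g_2(z^\star)+z^\star/(2k^2)=0$.
\item[(c)] Under $\pi$, $I(X;Y)=O(d\log d)$.
\item[(d)] Every protocol that outputs $z^\star$ with probability at least $0.99$ under $\pi$ has $I(\Pi;X,Y)=\Omega(dk\log d)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{apB}.
\end{proof}

\begin{theorem}\label{lower}
Let Assumption 1 define the admissible costs, let $0<\delta\le1/(32n)$, and put $\chi_p=\min\{\chi,p^{1/300}\}$. In every $\delta$-accurate algorithm, the budgets of any two distinct agents $i,j$ satisfy
$$\epsilon_i+\epsilon_j\ \ge\ c\,p\,\chi_p\log\Big(1+\frac1{n\chi_p\delta}\Big).$$
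\end{theorem}

\begin{proof}
Relabel the two agents as 1 and 2. Put
$$\epsilon=\epsilon_1+\epsilon_2,\qquad u=\frac1{n\delta}\ge32,\qquad k=\frac{\min\{\chi_p,u\}}{32},\qquad d=\lfloor p/4\rfloor .$$

\emph{Case 1: $k<k_0$.} Here $\chi_p\log(1+u/\chi_p)=O(\log u)$, and a packing argument suffices. Let $\ell_1(x)=-\ip ax$ with $\|a\|\le C$, and let the other $\ell_i$ vanish. Then $x^\star=a/(n\mu)$. There are at least $(u/4)^p$ such minimizers at pairwise distances greater than $4\delta C/\mu$. The balls of radius $2\delta C/\mu$ around them are disjoint. Each contains $\hat x$ with probability at least $3/4$ under its own instance, and hence at least $\frac34e^{-\epsilon}$ under $a=0$. Thus $\epsilon\ge p\log(u/4)-\log(4/3)=\Omega(p\log u)$.

In the remaining cases $k\ge k_0$, so \eqref{range} and the hypotheses of Lemma \ref{reduce} hold. Since $\chi_p\log(1+u/\chi_p)\le32k\log(u/k)$, it suffices to prove
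\begin{equation}\label{goal}
\epsilon=\Omega\big(dk\log(u/k)\big).
\end{equation}

\emph{Case 2: $k\ge k_0$ and $u/k\le d^{60}$.} We solve the linear system by iterative refinement. Suppose a public estimate satisfies $\|\hat w-w^\star\|\le R$. Take $r=b-(I-qW)\hat w$ in \eqref{phi}. Party 1 knows $r_y$, party 2 knows $r_x$, and the minimizer of \eqref{ls} is $w^\star-\hat w$. By \eqref{grad}, Lemma \ref{reduce} applies with $G=2R/k$. With probability at least $3/4$, it yields a new estimate within $(8k/u)R\le R/4$ of $w^\star$.

Start from $\hat w=0$ and $R=k$, and repeat $m=\lceil\log(kd)/\log(u/(8k))\rceil$ times. The final error is at most $1/d$ with probability at least $(3/4)^m>d^{-3}$. Lemma \ref{core} gives $m\epsilon>c_0dk\log d$. Since $m=O(\log d/\log(u/k))$, this proves \eqref{goal}.

\emph{Case 3: $k\ge k_0$ and $u/k>d^{60}$.} Put $\rho=d^{-28}$ and
$$N=\Big\lfloor\frac{\log(u/(200k^3))}{28\log d}\Big\rfloor\ \ge\ \frac{\log(u/k)}{60\log d}.$$
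Draw independent pairs $(X_s,Y_s)$, $0\le s<N$, from the distribution $\pi$ of Lemma \ref{stage}. Denote their data by $v_i^s,g_i^s,z_s^\star$. For each sequence $\mathbf z=(z_s)\in\mathcal Z^N$, party $i$ prescribes a slope and a value at the point $w(\mathbf z)=\sum_s\rho^sz_s$:
$$g_i(\mathbf z)=\sum_s\rho^sg_i^s(z_s),\qquad
v_i(\mathbf z)=\sum_s\Big(\rho^{2s}v_i^s(z_s)+\Big\langle\rho^sg_i^s(z_s),\sum_{t>s}\rho^tz_t\Big\rangle\Big).$$

Consider two sequences that first differ at index $s$. Their points are at distance at least $\rho^s(d^{-13}-O(k\rho))>2\rho^N$. The terms with index below $s$ come from a common affine function, so they cancel in \eqref{gap}. By Lemma \ref{stage}(a), what remains is at least $\rho^{2s}(d^{-27}-O(k^2\rho))>0$. Lemma \ref{interp} therefore gives party $i$ a convex function $h_i$ with these data and a $4$-Lipschitz gradient.

By Lemma \ref{stage}(b), the point $w(\mathbf z^\star)$ minimizes $h_1+h_2+\|\cdot\|^2/(4k^2)$, and both gradients there have norm at most $10k$. Lemma \ref{reduce} gives a protocol with leakage at most $\epsilon$ and root-mean-square error at most $20k^3/u\le\rho^N/10$. With probability at least $0.99$, its transcript $\Pi$ thus determines every $z_s^\star$.

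We now embed a single pair at index $s$, following \cite{bbcr}. The variables $D_s=(X_{<s},Y_{>s})$ are drawn publicly. Party 1 privately draws $X_{>s}$ given $Y_{>s}$, and party 2 privately draws $Y_{<s}$ given $X_{<s}$. This is a protocol for $(X_s,Y_s)$ with transcript $\Pi_s=(D_s,\Pi)$, and it finds $z_s^\star$ with probability at least $0.99$. By Lemma \ref{stage}(d),
$$\Omega(dk\log d)\le I(\Pi_s;X_s,Y_s)\le I(X_s;Y_s)+I(\Pi;X_s\mid Y_s,D_s)+I(\Pi;Y_s\mid X_s,D_s).$$
Write $\mathbf X,\mathbf Y$ for the full inputs. Given $(Y_s,D_s)$, the variable $Y_{<s}$ is independent of $X_s$. Hence
$$\sum_sI(\Pi;X_s\mid Y_s,D_s)\le\sum_sI(\Pi;X_s\mid X_{<s},\mathbf Y)=I(\Pi;\mathbf X\mid\mathbf Y)\le\epsilon .$$
The same holds for the other party, with the order of the indices reversed. As $k_0$ is large, Lemma \ref{stage}(c) lets us absorb $I(X_s;Y_s)$. Summing over $s$ gives $2\epsilon=\Omega(Ndk\log d)$, which proves \eqref{goal}.
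\end{proof}

\section{THE OPTIMAL PRIVACY--ACCURACY TRADE-OFF}

\begin{corollary}
Under Assumption 1, the following hold on every strongly connected digraph.
\begin{enumerate}
\item[(i)] If $p\ge\max\{\chi^{300},\log n\}$ and $\delta\le1/(32n^2\chi^2)$, then
$$\epsilon^\star(\delta)=\Theta\Big(p\big(1+\sqrt{\kappa/n}\big)\log\frac1\delta\Big).$$
\item[(ii)] If $p\ge\chi^{300}$ and $\delta\le1/(32n)$, then, with constants depending only on $n$,
$$\epsilon^\star(\delta)=\Theta\Big(p\sqrt\kappa\,\log\Big(1+\frac1{\sqrt\kappa\,\delta}\Big)\Big).$$
\item[(iii)] If $\max\{\kappa^{-1/2},p^{-1/300}\}\le\delta\le1/(32n)$, then $\epsilon^\star(\delta)=\Theta(p/\delta)$, with constants depending only on $n$.
\end{enumerate}
\end{corollary}

\begin{proof}
Combine Theorems \ref{upper} and \ref{lower}. For (i), both $\log(1+1/(n\chi\delta))$ and $\log(1+1/(\sqrt n\chi\delta))$ are $\Theta(\log(1/\delta))$, and $\log n\le\log(1/\delta)$. For (ii), the function $s\log(1+u/s)$ is increasing in both variables and homogeneous of degree one, and $\chi$ is within a factor $\sqrt n$ of $\sqrt\kappa$. For (iii), this function is always at most $u$, and it is at least $u\log2$ when $s\ge u$.
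\end{proof}

\begin{remark}
The factor $\chi$ is a cost of decentralization. A trusted curator can output the point nearest to $x^\star$ in a $(\delta C/2\mu)$-net of the ball of radius $C/\mu$, replaced by a uniform net point with probability $\delta^2/8$. This is $\delta$-accurate with budget $p\log(5/\delta)+\log(8/\delta^2)$, for every $\kappa$.
\end{remark}

\begin{remark}
Part (iii) gives a range of large budgets in which the $1/\epsilon^2$ dependence of the squared error found in \cite{huang,chen} cannot be improved. Part (i) shows that for still larger budgets the optimal normalized error is $\exp(-\Theta(\epsilon/(p\chi)))$.
\end{remark}

\begin{remark}
For $\delta<1/(32n)$, Theorem \ref{lower} also covers algorithms that run forever, if their public iterates satisfy $\limsup_t\E\|x_t-x^\star\|^2\le(\delta C/\mu)^2$ on every instance. By the Arzel\`a--Ascoli theorem, each agent can round its cost to a finite admissible family while changing its gradient arbitrarily little on the ball of radius $C/\mu$. This preserves the budgets and moves $x^\star$ arbitrarily little. Stopping at a late time then gives a $\delta'$-accurate algorithm for any $\delta'>\delta$.
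\end{remark}

\section{CONCLUSION AND FUTURE WORK}

We determined, up to absolute constants, the privacy budget needed for high-accuracy distributed optimization when the dimension exceeds $\log n$ and a fixed power of $\kappa/n$. Ill-conditioning raises this budget by a factor of order $1+\sqrt{\kappa/n}$, whatever hidden states the agents use. Two gaps remain. At moderate accuracy, our bounds differ by a factor $\sqrt n$ inside the logarithm. We have also not optimized the exponent $300$, and we do not know the optimal budget when $p$ is small compared with $\kappa/n$.

\section{APPENDIX}

\subsection{Proof of Lemma \ref{core}}\label{apA}

Let $M\le c_0dk\log d$ bound the leakage. Put
$$\eta=d^{-1/3},\qquad\zeta=d^{-1/10},\qquad\beta=d^{1/200},\qquad Q=\frac{50(M+4d)}d,\qquad J=\Big\lfloor\frac{k\log d}{40}\Big\rfloor .$$
For small $c_0$ and large $k_0$, we have $6Q+2\le J\le\beta$.

Let $Z=(I-bb^*)W=Z_1+Z_2$. Here $Z_1$ keeps only the lower left block and depends on $U$, while $Z_2$ keeps only the upper right block and depends on $V$. At any time, let $S=S_1+S_2$ be the conditional mean of $Z$ given the history. It is a martingale of contractions that starts at $0$, and $\Tr S=0$.

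\medskip\noindent\emph{Step 1: Extending the protocol.}
Append two final bits. Party 1 reports whether the $y$-block of $\hat w-b-qW\hat w$ has norm at most $2/d$, and party 2 does the same for the $x$-block. Both tests pass if $\|\hat w-w^\star\|\le1/d$.

Call party $i$ \emph{clean} if, given the history,
\begin{equation}\label{clean}
P\{\re\ip\Theta{Z_i-S_i}>\eta\}\le d^{-10}\qquad\text{for every matrix $\Theta$ with }\|\Theta\|_F\le1 .
\end{equation}
Both parties start clean, by Lemma \ref{conc}. After each message, the speaker answers questions until it is clean again. A question takes the first $\Theta$ that violates \eqref{clean} in a fixed countable dense list, and asks whether the event in \eqref{clean} holds. Such a $\Theta$ exists in the list because the probability in \eqref{clean} is lower semicontinuous in $\Theta$. The original messages ignore the answers. Each question is determined by the history, and its answer by the speaker's input. So the rectangle property persists, and the other party stays clean. We call a message together with its questions a \emph{turn}.

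The \emph{surprisal} of an answer is minus the logarithm of its probability given the history. Questioning is abandoned for good once the total surprisal exceeds $d$. A yes has probability above $d^{-10}$. So does a no, because the variable in \eqref{clean} has mean zero and absolute value at most $2\sqrt d$. Hence the number of questions is bounded, and the total surprisal is at most $2d$.

The extended protocol has leakage at most $M+2+2d$. To see this, use the reference measure that draws the original transcript from $\bar P$, the two bits uniformly, and the answers with their probabilities given the history.

\medskip\noindent\emph{Step 2: The Frobenius norm of $S$.}
The marginal density of the extended transcript, relative to this reference measure, is below $e^{-d}$ with probability at most $e^{-d}$. Otherwise the final conditional density of $(U,V)$, relative to Haar measure, is at most $e^{M+4d}$. Applying Lemma \ref{conc} to $\re\ip\Theta Z$ for each fixed $\Theta$ of unit norm then gives
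$$\|S_{\rm end}\|_F\le\int_0^\infty\min\{1,e^{M+4d-dt^2/12}\}\,dt\le\sqrt Q .$$
Since $\|S\|_F^2\le2d$ always, it follows that $\E\|S_{\rm end}\|_F^{2r}\le2\beta^r$ for $r=1200$.

Divide the turns into \emph{epochs}. An epoch ends with the first turn after which $S$ is more than $\zeta$, in Frobenius norm, from its value at the start of the epoch. The last epoch ends with the protocol. When discussing an epoch, we write $S$ for its starting value and $\Delta=\Delta_1+\Delta_2$ for its increment. Only one party speaks in the last turn, so
\begin{equation}\label{small}
\min\{\|\Delta_1\|_F,\|\Delta_2\|_F\}\le\zeta .
\end{equation}
The block structure gives $\Delta_1^2=\Delta_2^2=0$, so $\Delta^2=\Delta_1\Delta_2+\Delta_2\Delta_1$. By conditional independence, $S_1S_2$ and $S_2S_1$ are the conditional means of $Z_1Z_2$ and $Z_2Z_1$, and are therefore martingales. Thus $\Delta^2$ has mean zero given the history at the start of the epoch. For $2\le j\le J$, the sum
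$$\Gamma_j=\sum_{\text{epochs}}\Tr(\Delta^2S^{j-2})$$
is consequently the final value of a martingale. By \eqref{small}, its increments have absolute value at most $2\zeta\|\Delta\|_F$.

We use the inequalities of Burkholder and Doob \cite{burkholder}. For a martingale in a Hilbert space that starts at zero, they say that the $L^{2r}$ norms of the final value, the maximum and the square function agree up to factors depending only on $r$. With Markov's inequality, they show that the following hold with probability $1-O(d^{-5})$:
\begin{equation}\label{good}
\max\|S\|_F\le\beta,\qquad\sum_{\text{epochs}}\|\Delta\|_F^2\le\beta^2,\qquad\max_{2\le j\le J}|\Gamma_j|\le\zeta\beta,
\end{equation}
and the squared increments of $S$ over all individual messages and answers sum to at most $\beta^2$. On this event there are at most $\beta^2/\zeta^2+1$ epochs. Each yes moves $S$ by more than $\eta$, so there are at most $\beta^2/\eta^2\le d^{0.7}$ answers yes.

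If a yes has probability $a>d^{-10}$, then $d^{-6}\sqrt a+\sqrt{1-a}\le1$. Hence
$$\exp\big(\tfrac12(\text{total surprisal})-6\log d\cdot(\text{number of answers yes})\big)$$
is a supermartingale. Outside a further event of probability $e^{-d/4}$, questioning is therefore never abandoned, and every epoch starts with both parties clean.

\medskip\noindent\emph{Step 3: The traces stay small.}
Suppose an epoch starts with both parties clean, and let $\Theta$ with $\|\Theta\|_F\le1$ be determined at its start. The variable $\re\ip\Theta{\Delta_i}$ is a conditional mean of $\re\ip\Theta{Z_i-S_i}$. Jensen's and Markov's inequalities, applied to $(t-\eta)_+$, give
$$P\{\re\ip\Theta{\Delta_i}>2\eta\}\le2\sqrt d\,d^{-10}/\eta\le d^{-9}.$$
Multiplying $\Theta$ by the fourth roots of unity gives $|\ip\Theta{\Delta_i}|\le3\eta$, except with probability $4d^{-9}$.

Take a singular value decomposition $S=\sum_m\sigma_mu_mv_m^*$. Then
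$$\|S\Delta_iS\|_F^2=\sum_{m,l}\sigma_m^2\sigma_l^2|v_m^*\Delta_iu_l|^2 .$$
Apply the preceding bound to the $4d^2$ matrices $v_mu_l^*$ and to the normalized matrices $(S^{j-1})^*$, in each of the first $\beta^2/\zeta^2+1$ epochs. Outside a further event of probability $O(d^{-5})$, every epoch satisfies
\begin{equation}\label{tiny}
\|S\Delta_iS\|_F\le3\eta\beta^2\quad(i=1,2),\qquad|\Tr(S^{j-1}\Delta)|\le6\eta\beta\quad(2\le j\le J).
\end{equation}

Fix an epoch and $2\le j\le J$. We expand $\varphi(t)=\Tr(S+t\Delta)^j$ on $[0,1]$ to second order.

\emph{First derivative.} By \eqref{tiny}, $|\varphi'(0)|\le6\eta\beta^2$.

\emph{Second derivative.} The number $\varphi''(0)$ is a sum of $j(j-1)$ traces, each with two factors $\Delta$. If these factors are cyclically adjacent, the trace equals $\Tr(\Delta^2S^{j-2})$. Otherwise it contains $S\Delta S$ after a cyclic shift, and is at most $6\eta\beta^2\|\Delta\|_F$ in absolute value. Thus
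$$\tfrac12\varphi''(0)=m_j\Tr(\Delta^2S^{j-2})+O(\eta\beta^5),$$
where $m_2=1$ and $m_j=j$ for $j>2$.

\emph{Third derivative.} The number $\varphi'''(t)$ is a sum of at most $j^3$ traces, each with three factors $\Delta$ and $j-3$ factors $S+t\Delta$. Let $A$ be the one of $\Delta_1,\Delta_2$ with the larger Frobenius norm, and put $R=S+tA$. Both $R$ and $S+t\Delta$ are contractions, because each of their two blocks is a convex combination of contractions.

Replace the factors one at a time, $\Delta$ by $A$ and $S+t\Delta$ by $R$. By \eqref{small}, each replacement changes the trace by at most $2\zeta\|\Delta\|_F^2$. Since $A^2=0$, the resulting product either vanishes or has its middle factor $A$ between two factors $R$. In the second case we use the identity $RAR=SAS$ and \eqref{tiny}, and the trace is at most $3\eta\beta^2\|\Delta\|_F^2$ in absolute value. Hence $|\varphi'''(t)|=O(\zeta\beta^5\|\Delta\|_F^2)$.

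Summing Taylor's formula over the epochs and using \eqref{good}, we obtain
$$|\Tr S_{\rm end}^j|\le j|\Gamma_j|+O\big(\eta\beta^7/\zeta^2+\zeta\beta^7\big)=O(d^{-0.065}),\qquad2\le j\le J .$$
Lemma \ref{nil} now shows that, with probability $1-O(d^{-5})$,
\begin{equation}\label{power}
\|S_{\rm end}^J\|\le2^{-J/2}+O(d^{-0.06}).
\end{equation}

\medskip\noindent\emph{Step 4: A solution gives an approximate eigenvector.}
The law of $W$ is invariant under multiplication by a unit complex number. So $\E W^j=0$ for $j\ge1$, and $\E\,b^*w^\star=1$. The function $b^*w^\star$ of $(U,V)$ is $k^2$-Lipschitz. By Lemma \ref{conc}, $|b^*w^\star-1|\le d^{-1/4}$ with probability $1-O(d^{-5})$.

Suppose that this bound and \eqref{power} hold, and that $\|\hat w-w^\star\|\le1/d$. Then $|b^*\hat w-1|\le2d^{-1/4}$, and in particular $\|\hat w\|\ge1/2$. Both final tests pass, so almost every $W$ under the final conditional law satisfies $\|\hat w-b-qW\hat w\|\le3/d$. For each such $W$, unitarity gives
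$$\|Z^*\hat w-q\hat w\|=\|\hat w-(b^*\hat w)b-qW\hat w\|\le3d^{-1/4}.$$
Averaging gives $\|S_{\rm end}^*\hat w-q\hat w\|\le3d^{-1/4}$. Since $S_{\rm end}$ is a contraction, iterating $J$ times yields
$$q^J\le\|S_{\rm end}^J\|+6Jd^{-1/4}\le2^{-J/2}+O(d^{-0.06}).$$
But $2^{-J/2}\le q^J/2$ and $q^J\ge e^{-2J/k}\ge d^{-0.05}$, which is a contradiction for large $d$. The protocol therefore succeeds with probability $O(d^{-5})<d^{-3}$.\qed

\subsection{Proof of Lemma \ref{stage}}\label{apB}

We move $w^\star$ onto the grid by adding a small linear term. This term depends on both $U$ and $V$, so it could give away the solution. We prevent this by splitting it into two random shares and storing them in large tables, at an address determined by the solution itself.

\medskip\noindent\emph{Construction.}
Use \eqref{phi} with $r=b$ and independent Haar matrices $U,V$. Let $z^\star$ be the point of $d^{-13}\mathbb Z^{4d}$ nearest to $w^\star$. Partition $\R^{4d}$ into a grid of cubes of side $d^{-2}$, called \emph{cells}. Only $e^{O(d\log d)}$ cells meet the ball of radius $k+1$, and we ignore the others. Write $\omega(z)$ for the cell of $z$, and put $\omega^\star=\omega(z^\star)$.

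Let $\mathcal Z$ consist of the points of $d^{-13}\mathbb Z^{4d}$ in this ball that are at distance at least $d^{-4}$ from the boundary of their cell. For a uniformly random shift of the cells, $P\{z^\star\notin\mathcal Z\}\le8/d$. Fix a shift for which this bound holds.

Let $\mathcal T=d^{-28}\mathbb Z^{4d}\cap[-d^{-10},d^{-10}]^{4d}$, regarded as a group under coordinatewise addition with wrap-around. A \emph{table} assigns an element of $\mathcal T$ to each cell. The inputs are $X=(U,t_1)$ and $Y=(V,t_2)$, where $t_1,t_2$ are tables. With $[\cdot]$ denoting rounding to $d^{-28}\mathbb Z^{4d}$, define
\begin{align*}
v_i(z)&=\phi_i(z)+\ip{t_i(\omega(z))}z,\\
g_1(z)&=[\nabla\phi_1(z)]+t_1(\omega(z)),\\
g_2(z)&=\Big[\nabla\phi_2(z)+\frac z{2k^2}\Big]-\frac z{2k^2}+t_2(\omega(z)).
\end{align*}
Let $a=[\nabla\phi_1(z^\star)]+[\nabla\phi_2(z^\star)+z^\star/(2k^2)]$, a function of $(U,V)$. The gradient of \eqref{ls} is $4$-Lipschitz and vanishes at $w^\star$, so $\|a\|\le d^{-12}$.

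We use three distributions. Under $\pi_0$, the tables are uniform and independent of each other and of $(U,V)$. The distribution $\pi_1$ has density
$$|\mathcal T|\cdot\mathbf 1\{t_1(\omega^\star)+t_2(\omega^\star)+a=0\text{ in the group }\mathcal T\}$$
relative to $\pi_0$. Finally, $\pi$ is $\pi_1$ conditioned on the event that $z^\star\in\mathcal Z$ and that this equation holds without wrap-around. Under $\pi_1$, the pair $(U,V)$ is still Haar distributed and $t_1(\omega^\star)$ is uniform given $(U,V)$. So the conditioning event has probability $1-O(1/d)$.

\medskip\noindent\emph{Properties (a)--(c).}
The bounds on $v_i$ and $g_i$ follow from \eqref{phi}. For the exact values and gradients of $\phi_i$, the Hessian bounds show that \eqref{gap} is at least $\|z'-z\|^2/(32k^2)$.

If $z\ne z'$ lie in the same cell, the table term is affine and cancels. In this case $\|z'-z\|^2\ge d^{-26}$, and rounding changes \eqref{gap} by $O(kd^{-27.5})$. If they lie in different cells, then $\|z'-z\|^2\ge d^{-8}$, and the tables and rounding change \eqref{gap} by $O(kd^{-9.5})$. With \eqref{range}, this proves (a).

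Property (b) holds by the definition of $\pi$. The density of $\pi$ relative to the product measure $\pi_0$ is at most $2|\mathcal T|$. Hence $I(X;Y)\le\log(2|\mathcal T|)=O(d\log d)$, which is (c).

\medskip\noindent\emph{Property (d).}
Let a protocol find $z^\star$ with probability at least $0.99$ under $\pi$, with information $I_0$. Lemma \ref{trunc} gives a protocol with leakage at most some $M=O(I_0+1)$, $M\ge1$, that finds $z^\star$ with probability at least $0.9$ under $\pi_1$. We run this protocol under $\pi_0$, and write $\Pi$ for its transcript.

Under $\pi_0$, let $p_{1,\omega}$ be the conditional density of $t_1(\omega)$ given $(U,\Pi)$, relative to the uniform law. Define $p_{2,\omega}$ in the same way from $(V,\Pi)$. Let $\mathcal L_i$ be the list of cells $\omega$ for which $p_{i,\omega}$ is more than $1/4$ from uniform in total variation. Party $i$ can compute $\mathcal L_i$. By Pinsker's inequality and the independence of the table entries,
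$$\tfrac18\E|\mathcal L_1|\le\sum_\omega I(t_1(\omega);\Pi\mid U)\le I(t_1;\Pi\mid U)\le M,$$
and likewise for $\mathcal L_2$.

By the rectangle property, the density of the law of $(U,V,\Pi)$ under $\pi_1$, relative to its law under $\pi_0$, is
$$\frac1{|\mathcal T|}\sum_{t\in\mathcal T}p_{1,\omega^\star}(t)\,p_{2,\omega^\star}(-a-t).$$
For nonnegative numbers, $p_1p_2\ge1-(1-p_1)_+-(1-p_2)_+$. The density is therefore at least $1/2$ whenever $\omega^\star\notin\mathcal L_1\cup\mathcal L_2$. Under $\pi_0$, the probability that the output is wrong and $\omega^\star$ is in neither list is consequently at most $0.2$. By Markov's inequality, both lists have size at most $80M$ with probability at least $0.8$. So, with probability at least $0.6$, both lists are this short and either the output is correct or one list contains $\omega^\star$.

Now treat the tables as private seeds, which gives a protocol for Haar inputs $(U,V)$. At its end, choose one of three options uniformly at random: keep the cell of the output, let party 1 announce a uniform cell from its list, or let party 2 do so. An empty list is replaced by an arbitrary cell. Output the center of the chosen cell.

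This protocol has leakage at most $M+O(d\log d)$. It selects $\omega^\star$ with probability at least $1/(400M)$, and the center of $\omega^\star$ is within $1/d$ of $w^\star$. If $M\le d^2$, Lemma \ref{core} forces $M+O(d\log d)>c_0dk\log d$. If $M>d^2$, this inequality holds anyway. As $k_0$ is large, $I_0=\Omega(dk\log d)$.\qed

\end{document}
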